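# Signaling with Subgraphs: The Graph Information Bottleneck Selects a Random Edge

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph information bottleneck (GIB) is a standard objective for explaining graph neural networks. Huang, Shirani and Luo showed that it has optimal solutions which merely signal the label, but their solutions need not be subgraphs of the input. We ask what the GIB selects among actual subgraphs. For deterministic binary tasks on unlabeled graphs, once the trade-off parameter $\alpha$ exceeds a logarithmic threshold, *every* optimal explainer returns nothing on one class and a uniformly random edge on the other. For arbitrary tasks on unlabeled graphs with $C$ classes and at least $m$ edges, under mild density conditions, every near-optimal explainer returns at most one nearly uniform edge with high probability whenever $\alpha=o(m^{2/(C-1)})$. This range is sharp. For the modified GIB on Erdős–Rényi inputs, we prove that the information term acts as a size penalty, up to one nat per edge, with optimal constants.

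## 1 Introduction

A post-hoc explainer for a graph neural network (GNN) maps a graph $G$ to a subgraph $S$ that should account for the label $Y$. Many explainers are motivated by the GIB, which minimizes $I(G;S)+\alpha H(Y|S)$ (Wu et al. 2020; Yu et al. 2021; Miao, Liu and Li 2022).

Huang, Shirani and Luo (2024), henceforth HSL, found a flaw in this principle. For statistically degraded tasks, some optimal explanation depends on $G$ only through a sufficient label $h(G)$. They call this *signaling*, and they respond by replacing $H(Y|S)$ with the cross-entropy of the model being explained.

Their proof redraws the explanation independently of $G$ given $h(G)$. The redrawn graph will generally contain edges that $G$ lacks, so no edge mask can produce it. Moreover, one bad optimum does not exclude good ones. Thus the requirement $S\subseteq G$ might already repair the GIB. We show that under this requirement signaling is forced. Our contributions are the following.

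- We solve the subgraph-constrained GIB exactly for deterministic binary labels on unlabeled graphs, for all $\alpha$ above a logarithmic threshold (Theorem 1).
- For any number of classes, and without degradedness, we show that all near-optimal explainers collapse to at most one random edge (Theorem 2). The range of $\alpha$ cannot be enlarged (Proposition 1).
- We determine the price per edge charged by the information term of the modified GIB, with no dependence on the number of vertices (Theorem 3).

## 2 Preliminary

### Notations and Problem Definition

Graphs have vertex set $[n]$, with $n\ge5$, and no node features. We identify a graph $g$ with its edge set, and write $N=\binom n2$ and $\rho(g)=|g|/N$. A task is a joint law of a graph $G$ and a label $Y$ with $C\ge2$ possible values. Its posterior is $\eta(g)=P_{Y|G=g}$.

Logarithms are natural unless a base is shown, $D$ is relative entropy, and $H_b$ is binary entropy. The Erdős–Rényi law with edge probability $p$ is $\mu_p$. An *explainer* $\Psi$ is a channel $P_{S|G}$ with $S\subseteq G$ almost surely.

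**Problem 1 (GIB over Subgraphs).** Describe the explainers that minimize each objective below subject to $\mathbb E|S|\le\gamma$, where $\gamma=\infty$ is allowed.

### Graph Information Bottleneck

Let $q_s=P_{Y|S=s}$. After subtracting the constant $\alpha H(Y|G)$, the original GIB objective is
$$L(\Psi)=I(G;S)+\alpha I(G;Y|S)=I(G;S)+\alpha\,\mathbb E\,D(\eta(G)\|q_S).$$

Let $f$ be a classifier with class probabilities $f_y(s)>0$. The modified objective of HSL is
$$L_f(\Psi)=I(G;S)+\alpha\,\mathbb E\log\frac1{f_Y(S)}.$$

A task is *statistically degraded* if $G\leftrightarrow h(G)\leftrightarrow Y$ is a Markov chain for some label-valued function $h$.

## 3 Graph Information Bottleneck for Subgraph Explanation

Vertex names normally carry no meaning in graph classification. The following definition expresses this.

**Definition 1 (Exchangeable Task).** A task is *exchangeable* if $(\sigma(G),Y)$ has the same law for every vertex permutation $\sigma$. Equivalently, $G=\pi(G^\circ)$, where $G^\circ$ is a fixed representative of the isomorphism class of $G$, and $\pi$ is a uniform permutation independent of $(G^\circ,Y)$.

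Any distribution on $n$-vertex graphs becomes exchangeable when the vertices are shuffled. The explainer sees only $G$. The *position* of its output is $S^\circ=\pi^{-1}(S)\subseteq G^\circ$, and a *ground truth* is any edge set $M=M(G^\circ)\subseteq G^\circ$, such as a planted motif.

**Definition 2 (Localization).** The localization of an explainer is
$$\Lambda=\mathbb E\,D\big(P_{S^\circ|G^\circ,S}\,\big\|\,\text{uniform law on the copies of }S\text{ in }G^\circ\big).$$

In particular, if $\Lambda=0$, then a one-edge explanation is a uniformly random edge of $G^\circ$.

### Binary Labels

The first result includes the case where $Y$ is the prediction of a binary GNN.

**Theorem 1 (Exact Solution).** *Consider an exchangeable task in which $Y\in\{0,1\}$ is a non-constant function of $G$, and $1\le m\le|G|<N$ almost surely. If $\gamma\ge1$ and $\alpha>1+\log_2(N/m)$, then*
$$\min_\Psi L(\Psi)=H(Y)+\min_{y}\,\mathbb E\Big[\mathbb 1(Y=y)\log\frac N{|G|}\Big].$$
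*Every optimal explainer returns the empty graph on one class, returns a single edge on the other, and has $\Lambda=0$.*

**Remark 1.** These optimizers have $I(G;S|Y)>0$. Hence the Markov chain in Theorem 1 of HSL cannot hold for an optimal subgraph explainer here. Their qualitative conclusion, however, now applies to every optimum.

**Remark 2.** The optimum is attained by a permutation-equivariant explainer. If all inputs have $m$ edges, a random edge covers a vertex $v$ with probability $\deg(v)/m$. This optimizer then patches together two 1-local explanation functions in the sense of HSL, so restricting to factorized explainers does not exclude it.

### General Tasks

**Theorem 2 (Collapse to a Random Edge).** *There is a constant $c$, depending only on $C$, with the following property. Consider an exchangeable task with $\log_2n\le m\le|G|\le N/2$ almost surely. Let $\gamma\ge2$ and $\alpha\ge1$, and suppose that $K\triangleq\alpha^{(C-1)/2}\le m$. Let $\Psi$ be within $\varepsilon$ of the minimum of $L$, and put $\delta=\varepsilon+cK/m$. Then:*

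*a) $P(|S|\ge2)\le4\delta$.*

*b) $\Lambda\le\delta$, and every ground truth $M$ satisfies $P(S^\circ\cap M\ne\emptyset)\le4\delta+2\,\mathbb E\big[|M|/|G|\big]$.*

*c) $I(G;Y|S)\le(\log N+c+\delta)/\alpha$.*

For $\log n\ll\alpha\ll m^{2/(C-1)}$, an optimal explanation therefore predicts the label almost as well as the whole graph. Yet, with probability tending to one, it has at most one edge and misses any ground truth of size $o(m)$.

To prove both theorems, we compare explainers with a sender who may either stay silent for free or pay $\log(1/\rho(G))$ to transmit an arbitrary prediction. For a probability vector $q$ on the labels, put
$$w(g,q)=\exp\big(-\alpha D(\eta(g)\|q)\big)\in[0,1].$$

**Definition 3 (Signaling Scheme).** A *scheme* $\kappa=(\nu_0,q_0,\lambda)$ consists of a number $\nu_0\in[0,1]$, a probability vector $q_0$, and a measure $\lambda$ on probability vectors with total mass $\|\lambda\|=1-\nu_0$. Define
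$$Z_\kappa(g)=\nu_0\,w(g,q_0)+\rho(g)\int w(g,q)\,d\lambda(q),\qquad F(\kappa)=\mathbb E[-\log Z_\kappa(G)],$$
and let $F^*=\inf_\kappa F(\kappa)$.

An explainer induces a scheme $\kappa_\Psi$. It has $\nu_0=P(S=\emptyset)$ and $q_0=q_\emptyset$ (arbitrary if $\nu_0=0$), and $\lambda$ places mass $P(S=s)$ at $q_s$ for each $s\neq\emptyset$.

**Lemma 1 (Cost of Structure).** *For an exchangeable task, every explainer satisfies*
$$L(\Psi)\ge F(\kappa_\Psi)+\Lambda+\mathbb E\Big[\mathbb 1(|S|\ge2)\log\frac2{1+\rho(G)}\Big].$$

Thus a second edge and a meaningful position are both charged on top of the cost of signaling. The main step is to show that these charges can be avoided.

**Lemma 2 (Edge Coding).** *Under the assumptions of Theorem 2, some explainer with $|S|\le2$ has $L\le F^*+cK/m$.*

The condition on $\alpha$ is the true threshold for collapse.

**Proposition 1 (Sharpness).** *Fix $C\geq 2$ and let $n\to\infty$, with $m=\lfloor N/2\rfloor$, $\gamma=\infty$ and $K/m\to\infty$. There are exchangeable tasks with $|G|=m$ for which every optimal explainer has $P(|S|\ge2)\to1$.*

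All proofs are given in the Appendix.

## 4 The Modified GIB as a Size Penalty

In the modified GIB the decoder is fixed to be $f$, so the explainer cannot choose its own code. Implementations commonly use a size penalty in place of $I(G;S)$ (Ying et al. 2019; Luo et al. 2020). Counting subgraphs only bounds the information by about $\log N$ per edge. At an optimum, the price is much more tightly determined.

Fix a statistically degraded task, not necessarily exchangeable, and any $p\in(0,1)$. Put
$$\Delta=D(P_G\|\mu_p),\qquad H_h=H(h(G)),\qquad \ell(y,s)=\mathbb E\Big[\log\frac1{f_Y(s)}\,\Big|\,h(G)=y\Big].$$

**Theorem 3 (One Nat per Edge).** *Let $\alpha,\gamma>0$.*

*a) Every minimizer of $L_f$, with $k=\mathbb E|S|$, satisfies*
$$k\log\frac1p-\Delta\;\le\;I(G;S)\;\le\;k\,\frac{H_b(p)}p+\sqrt{2k(\Delta+H_h)}+H_h.$$

*b) Let $\gamma=\infty$. Consider the explainer that returns the $s\subseteq G$ minimizing $|s|\log(1/p)+\alpha\ell(h(G),s)$, with ties broken in a fixed order. If its expected size is $k$, then it is within $k+\sqrt{2k(\Delta+H_h)}+\Delta+H_h$ of the minimum of $L_f$.*

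*c) For every $p$, neither coefficient of $k$ in a) can be improved, even when $\Delta=0$.*

The two coefficients differ by $\frac{1-p}p\log\frac1{1-p}<1$. If $\Delta+H_h=O(k)$, the size-penalized explainer is optimal up to a factor $1+O(1/\log(1/p))$ as $p\to0$.

The upper bound uses the fact that optimal explainers are mixtures of maps of the following kind.

**Definition 4 (Priority Rule).** Given a total order on edge sets, its *priority rule* $\Phi$ maps $g$ to the first edge set contained in $g$.

**Lemma 3 (Entropy of Priority Rules).** *For every priority rule $\Phi$, every random graph $X$ with law $Q$, and every $z>0$,*
$$H(\Phi(X))\le\Big(\frac{H_b(p)}p+\frac z2\Big)\mathbb E|\Phi(X)|+\frac{D(Q\|\mu_p)}z.$$

## 5 Related Work

Kolchinsky, Tracey and Van Kuyk (2019) exhibited trivial solutions of the information bottleneck for deterministic labels, and Jethani et al. (2021) showed that learned masks can encode predictions. On graphs, the closest results are Theorem 1 of HSL and the work of Azzolin et al. (2026). The latter show that several self-explainable GNN losses admit label-encoding optima when labels are deterministic and the graphs share suitable anchor patterns. Both results assert that a degenerate optimum exists. Theorem 2 concerns all near-optima of the exact GIB and needs neither degradedness nor anchors.

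Miao, Liu and Li (2022) proved that the ground truth optimizes the GIB when the label is an invertible function of it, up to noise. That assumption fails for a mask whose position is random. Azzolin et al. (2025) observed that a variational GIB surrogate reduces to a size penalty on hard masks. Theorem 3 treats the mutual information itself.

Our proofs use Blahut's (1972) variational formula. The code in Lemma 2 is a likelihood encoder (Song, Cuff and Poor 2016) in which only the codewords on present edges are available. The exponential clocks in Theorem 3 follow Li and El Gamal (2018).

Lemma 3 has two close predecessors. Haghifam et al. (2021) bound the conditional mutual information of a stable compression scheme of size $k$ by $2k\log2$, which is our coefficient at $p=1/2$. Lovett, Wu and Zhang (2020) compress decision lists independently of the number of variables. Lemma 3 gives the sharp coefficient for each $p$ and allows non-product inputs.

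## 6 Case Study

The results can be evaluated exactly on a task modeled on BA-2motifs (Luo et al. 2020). Take a random tree on 20 vertices, attach a house or a five-cycle by one edge with equal probability, and shuffle the vertices. The label is the motif type. Here $N=300$, and $|G|$ is 26 or 25.

Theorem 1 applies for every $\alpha\ge4.6$. Each optimal explainer is silent on the cycle class and returns a random edge on the house class. That edge lies in the house with probability $6/26$. The optimal value is
$$\log2+\tfrac12\log\tfrac{300}{26}\approx1.92.$$
Returning the true motif, whose automorphism group has order 2 or 10, instead costs
$$\log2+\log(25\cdot24\cdot23\cdot22\cdot21)-\tfrac12\log20\approx14.86.$$

## 7 Conclusion

Requiring explanations to be subgraphs does not repair the GIB. On unlabeled graphs, over a sharp range of $\alpha$, its optimizers signal through at most one random edge. For inputs close to Erdős–Rényi, the information term of the modified GIB is essentially a size penalty.

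As in HSL's formulation, we treat explanations as masks and optimize over channels. The code in Lemma 2 uses vertex names. Restricting to equivariant explainers beyond Theorem 1, and allowing node features, remain open.

## References

- Azzolin, Malhotra, Passerini and Teso. 2025. Beyond topological self-explainable GNNs: A formal explainability perspective. arXiv:2502.02719.
- Azzolin, Teso, Lepri, Passerini and Malhotra. 2026. GNN explanations that do not explain and how to find them. arXiv:2601.20815.
- Blahut. 1972. Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inf. Theory*.
- Grimmett. 1999. *Percolation*, 2nd ed. Springer.
- Haghifam, Dziugaite, Moran and Roy. 2021. Towards a unified information-theoretic framework for generalization. arXiv:2111.05275.
- Huang, Shirani and Luo. 2024. Factorized explainer for graph neural networks. *AAAI*. arXiv:2312.05596.
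- Jethani, Sudarshan, Aphinyanaphongs and Ranganath. 2021. Have we learned to explain? *AISTATS*.
- Kolchinsky, Tracey and Van Kuyk. 2019. Caveats for information bottleneck in deterministic scenarios. *ICLR*.
- Li and El Gamal. 2018. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*.
- Lovett, Wu and Zhang. 2020. Decision list compression by mild random restrictions. arXiv:1909.10658.
- Luo et al. 2020. Parameterized explainer for graph neural network. *NeurIPS*.
- Miao, Liu and Li. 2022. Interpretable and generalizable graph learning via stochastic attention mechanism. arXiv:2201.12987.
- Song, Cuff and Poor. 2016. The likelihood encoder for lossy compression. *IEEE Trans. Inf. Theory*.
- Wu, Ren, Li and Leskovec. 2020. Graph information bottleneck. arXiv:2010.12811.
- Ying et al. 2019. GNNExplainer: Generating explanations for graph neural networks. *NeurIPS*.
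- Yu et al. 2021. Graph information bottleneck for subgraph recognition. arXiv:2010.05563.

# Appendix

## A Proofs

We first recall the variational formula. Given costs $\varphi(g,s)\in[0,\infty]$ and weights $\nu(s)\ge0$ of total mass $\|\nu\|$, put
$$Z^\nu(g)=\sum_{s\subseteq g}\nu(s)\,\mathrm e^{-\varphi(g,s)}.$$
When $Z^\nu(G)>0$, the *Gibbs explainer* selects $s\subseteq g$ with probability proportional to its summand. By Jensen's inequality, it satisfies
$$I(G;S)+\mathbb E\varphi=\mathbb E[-\log Z^\nu(G)]+\mathbb E\log\frac{\nu(S)}{P_S(S)}\le\mathbb E[-\log Z^\nu(G)]+\log\|\nu\|.\tag{1}$$

For an arbitrary explainer of finite cost, take $\nu=P_S$. Then $I(G;S)+\mathbb E\varphi$ equals $\mathbb E[-\log Z^\nu(G)]$ plus the expected relative entropy of $P_{S|G}$ with respect to the Gibbs explainer. Hence every minimizer of $I(G;S)+\mathbb E\varphi$ is a Gibbs explainer.

A *code* assigns to each edge set $s$ a weight and a probability vector $\hat q_s$, its *decoder*. We use the cost $\varphi(g,s)=\alpha D(\eta(g)\|\hat q_s)$. The true posterior is the best decoder, so the right side of (1) also bounds $L$.

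### A.1 Proof of Lemma 1

Let $t(s,g)$ be the probability that a uniform permutation maps $s$ into $g$. It is 1 for $s=\emptyset$ and $\rho=\rho(g)$ for $|s|=1$. We claim that
$$t(s,g)\le\rho(1+\rho)/2\qquad\text{for }|s|\ge2.\tag{2}$$

Choose distinct vertices $v_1,\dots,v_5$ uniformly, and put
$$a=P(v_1v_2\in g,\ v_1v_3\notin g),\qquad b=P(v_1v_2\in g,\ v_3v_4\notin g).$$
Splitting the second event on whether $v_1v_3\in g$ gives $b\le2a$. Splitting the first on whether $v_4v_5\in g$ gives $a\le2b$.

For two distinct uniformly random vertex pairs, the first is present and the second absent with probability at least $\rho(1-\rho)$. This probability is a convex combination of $a$ and $b$, so $\min(a,b)\ge\rho(1-\rho)/2$. Since $s$ contains two adjacent or two disjoint edges, $t(s,g)\le\rho-\min(a,b)$. This proves (2).

The explainer sees $(G^\circ,\pi)$ only through $G$, so
$$I(G;S)=I(G^\circ;S)+I(\pi;S|G^\circ).$$
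Given $(G^\circ,S)$, the permutation $\pi$ lies in $\Pi=\{\sigma:\sigma^{-1}(S)\subseteq G^\circ\}$, which has uniform measure $t(S,G)$. The map $\sigma\mapsto\sigma^{-1}(S)$ sends the uniform law on $\Pi$ to the uniform law on copies of $S$. Data processing therefore gives
$$I(\pi;S|G^\circ)\ge\mathbb E\log\frac1{t(S,G)}+\Lambda.$$

Let $\tau(s,g)=1$ for $s=\emptyset$, and $\tau(s,g)=\rho(g)$ otherwise. Then
$$L\ge\mathbb E\log\frac{P(S|G^\circ)}{P_S(S)\,\tau(S,G)\,w(G,q_S)}+\Lambda+\mathbb E\log\frac{\tau(S,G)}{t(S,G)}.$$
Both $\tau$ and $w$ depend on $G$ only through $G^\circ$. By Jensen's inequality given $G^\circ$, the first term is at least
$$\mathbb E\Big[-\log\sum_sP_S(s)\tau(s,G)w(G,q_s)\Big]=F(\kappa_\Psi).$$
Apply (2) to the last term. ∎

### A.2 Proof of Theorem 1

Take any explainer, and name the classes so that $q_0(1)\le1/2$ in $\kappa_\Psi$. For $g$ in class $y$, we have $w(g,q)=q(y)^\alpha\le q(y)$. Thus, in class 0,
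$$Z_{\kappa_\Psi}(g)\le P(S=\emptyset,Y=0)+\rho(g)P(S\ne\emptyset,Y=0)\le P(Y=0).$$
Since $\rho(g)<1$, equality requires $P(S\neq\emptyset,Y=0)=0$.

In class 1,
$$Z_{\kappa_\Psi}(g)\le2^{1-\alpha}P(S=\emptyset,Y=1)+\rho(g)P(S\ne\emptyset,Y=1)\le\rho(g)P(Y=1).$$
Since $2^{1-\alpha}<m/N\le\rho(g)$, equality requires $P(S=\emptyset,Y=1)=0$.

Lemma 1 now yields $L\ge H(Y)+\mathbb E[\mathbb 1(Y=1)\log(N/|G|)]$. Equality forces both conditions above, as well as $\Lambda=0$ and $|S|\le1$.

Conversely, return a uniform edge of $G$ when $Y=y$, and return $\emptyset$ otherwise. By exchangeability, this edge is marginally uniform on all $N$ pairs. Also, $S$ determines $Y$. Hence
$$L=H(S)-H(S|G)=H(Y)+\mathbb E\Big[\mathbb 1(Y=y)\log\frac N{|G|}\Big].\qquad∎$$

### A.3 Proof of Lemma 2

Put $d=C-1$. All constants depend only on $C$.

**Step 1: A well-spread law of decoders.** We construct a law $U$ on probability vectors such that, for all $\eta$ and all $\xi\in(0,1]$,
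$$U\{q:D(\eta\|q)\le\xi\}\ge c_0\,\xi^{d/2},\qquad c_0=C^{-1}(4C^2)^{-d}.\tag{3}$$
Choose a label $y^*$ uniformly. For $y\ne y^*$, let $q(y)=x_y^2$, with independent uniform $x_y\in[0,1]$. Give $y^*$ the remaining mass. If that mass is negative, use the uniform vector instead.

Let $r=\sqrt\xi/(4C^2)$. With probability at least $r^d/C$, the label $y^*$ maximizes $\eta$ and $0\le x_y-\sqrt{\eta(y)}\le r$ for all other $y$. These intervals for $x_y$ lie in $[0,1]$, because $\eta(y)\le1/2$. On this event, $0\le q(y)-\eta(y)\le2rx_y$ and $q(y^*)\ge1/C-2dr\ge1/(2C)$. Therefore
$$D(\eta\|q)\le\sum_y\frac{(\eta(y)-q(y))^2}{q(y)}\le4dr^2+8Cd^2r^2\le\xi.$$
This proves (3). Taking $\xi=1/\alpha$ gives $\int w(g,q)\,dU(q)\ge c_0/(\mathrm eK)$.

**Step 2: An optimality condition.** The set of schemes is weakly compact and $w(g,\cdot)$ is continuous. So $F^*$, which is finite, is attained by some $(\nu_0,q_0,\lambda)$. Write $Z$ for its function $Z_\kappa$.

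Along the schemes $((1-t)\nu_0,\,q_0,\,(1-t)\lambda+tU)$, the derivative of $F$ at $t=0$ is nonnegative. This says that $\mathbb E[\rho(G)\int w(G,q)\,dU(q)/Z(G)]\le1$. Since $\rho(G)\ge m/N$,
$$\mathbb E\frac1{NZ(G)}\le\frac{\mathrm eK}{c_0m}.\tag{4}$$

**Step 3: A random code.** Independently declare each vertex pair *main* or *spare*, with probability $1/2$ each. Assign weights and independent decoders as follows.

| Edge set | Weight | Decoder |
|---|---|---|
| Empty set | $\nu_0$ | $q_0$ |
| A main pair | $2(1-\nu_0)/N$ | drawn from $\lambda$, normalized (arbitrary if $\lambda=0$) |
| A spare pair | $2K/(mN)$ | drawn from $U$ |
| Any two pairs | $1/(mN^2)$ | the uniform vector |

Larger sets have weight zero. The expected total weight is at most $1+2K/m$, so $\mathbb E\log\|\nu\|\le2K/m$.

Fix $g$ in the support of $G$. It contains a two-edge set, and the uniform decoder has $w\ge C^{-\alpha}$. Hence $Z^\nu(g)\ge\frac2N(A+B)$, where
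$$A=\frac N2\nu_0w(g,q_0)+\sum_{e\in g\text{ main}}\|\lambda\|\,w(g,\hat q_e),$$
$$B=\min\Big\{1,\ \frac Km\sum_{e\in g\text{ spare}}w(g,\hat q_e)+\frac{C^{-\alpha}}{2mN}\Big\}.$$
Taking expectations over the code gives $a\triangleq\mathbb EA=NZ(g)/2>0$.

**Step 4: $\mathbb E\log(1/B)$ is bounded.** Let $1\le u\le\alpha$. The number of spare edges of $g$ with $w(g,\hat q_e)\ge\mathrm e^{-u}$ is binomial. By (3), its mean is at least $c_0mu^{d/2}/(2K)$. If it reaches half its mean, then $B\ge c_0\mathrm e^{-u}/4$. The Chernoff bound gives
$$P\Big(\log\frac1B>u+\log\frac4{c_0}\Big)\le\exp\Big(-\frac{c_0mu^{d/2}}{16K}\Big).$$
Since $K\le m$, this is at most $\exp(-c_0\sqrt u/16)$. At $u=\alpha$, the bound equals $\exp(-c_0m/16)$.

Moreover, $\log(1/B)\le\alpha\log C+\log(2mN)=O(m^2)$ always, because $\alpha\le K^2\le m^2$ and $N\le4^m$. Integrating the tail shows that $\mathbb E\log(1/B)\le b$ for a constant $b$.

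**Step 5: Comparison with the scheme.** Splitting its constant term into pieces, write $A=\sum_iX_i$ with independent $X_i\in[0,1]$. Then
$$a\,\mathbb E\frac1{A+1}\le\sum_i\mathbb EX_i\;\mathbb E\frac1{A-X_i+1}=\mathbb E\sum_i\frac{X_i}{A-X_i+1}\le1.\tag{5}$$
The weighted AM–GM inequality gives $(A+B)/(A+1)\ge B^{1/(A+1)}$. Consequently,
$$\log\frac{Z(g)}{Z^\nu(g)}\le\log\frac a{A+B}\le\log\frac a{A+1}+\frac{\log(1/B)}{A+1}.$$
The first term on the right has nonpositive mean, by (5) and Jensen's inequality.

For the second term, condition on the number of spare edges in $g$. Then $A$ and $B$ are independent. The conditional mean of $1/(A+1)$ is nondecreasing in this number, and that of $\log(1/B)$ is nonincreasing. By Chebyshev's association inequality, Step 4 and (5), the second term has mean at most $b/a$.

Finally, average over $G$ and apply (1) and (4). The mean of $L$ over codes is at most
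$$F^*+\mathbb E\frac{2b}{NZ(G)}+\frac{2K}m\le F^*+\Big(\frac{2\mathrm eb}{c_0}+2\Big)\frac Km.$$
Some code achieves this bound. ∎

### A.4 Proof of Theorem 2

The explainer of Lemma 2 is feasible because $\gamma\ge2$. Hence $L(\Psi)\le F^*+\delta$. Since $\rho(G)\le1/2$, Lemma 1 gives
$$\Lambda+P(|S|\ge2)\log(4/3)\le\delta.$$

**Part a).** As $\log(4/3)>1/4$, we have $P(|S|\ge2)\le4(\delta-\Lambda)$.

**Part b).** The bound $\Lambda\le\delta$ is immediate. For any laws $P,Q$ and event $E$, the Donsker–Varadhan inequality gives
$$P(E)\le D(P\|Q)+\log\big(1+(\mathrm e-1)Q(E)\big)\le D(P\|Q)+2Q(E).$$
Apply this given $(G^\circ,S)$ with $|S|=1$, taking $Q$ uniform on the edges of $G^\circ$. It yields $P(|S|=1,\,S^\circ\subseteq M)\le\Lambda+2\,\mathbb E[|M|/|G|]$. Add the bound from part a).

**Part c).** The scheme with $\lambda=U$ shows that
$$F^*\le\log(N/m)+\log(\mathrm eK/c_0)\le\log N+\log(\mathrm e/c_0).$$
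Now use $\alpha I(G;Y|S)\le L(\Psi)$, enlarging $c$ if necessary. ∎

### A.5 Proof of Proposition 1

Put $d=C-1$, $R=\lfloor\min(K,N^{3/2})^{1/d}\rfloor$ and $T=R^d$. Then $T/N\to\infty$, $T\le N^{3/2}$ and $R^2\le\alpha$.

For large $n$, there are at least $\binom Nm/n!\ge T$ isomorphism classes of graphs with $m$ edges. Let $G^\circ$ be uniform on $T$ of them, indexed by $i\in[R]^d$. Give graph $i$ the posterior $\eta_i(y)=i_y/(CR)$ for $y\le d$, with the remaining mass on the last label.

**Upper bound.** Give each two-edge set weight $N^{-2}$ and an independent uniform decoder from $\{\eta_i\}$. Give each graph $g$ in the support weight $2^{-N}$ and decoder $\eta(g)$. The total weight is at most 2.

The number of two-edge subsets of $g$ with decoder $\eta(g)$ is binomial, with mean at least $N^2/(10T)\ge\sqrt N/10$. Thus $Z^\nu(g)\ge1/(20T)$, except with probability at most $\mathrm e^{-\sqrt N/80}$. Also, $Z^\nu(g)\ge2^{-N}$ always. By (1),
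$$\min L\le\log T+O(1).$$

**Lower bound.** For every $q$, Pinsker's inequality and $\alpha\ge R^2$ give
$$\sum_i\mathrm e^{-\frac\alpha2D(\eta_i\|q)}\le\prod_{y\le d}\sum_{j\in\mathbb Z}\mathrm e^{-(j-CRq(y))^2/(4C^2)}\le(5C)^d.$$
Gibbs' inequality, applied given $S$, then yields
$$H(G^\circ|S)\le\frac\alpha2\,\mathbb ED(\eta(G)\|q_S)+d\log(5C).$$
Since $I(G;S)\ge\log T-H(G^\circ|S)$, we obtain $L\ge\log T+H(G^\circ|S)-O(1)$. Every optimizer therefore has $H(G^\circ|S)=O(1)$.

Let $\beta=P(|S|\le1)$, and suppose $\beta>0$. Given this event, $G^\circ$ has entropy at least $\log(\beta T)$, while $S$ takes at most $N+1$ values. Hence
$$H(G^\circ|S)\ge\beta\log\frac{\beta T}{N+1}\ge\beta\log\frac T{N+1}-1.$$
Since $T/N\to\infty$, it follows that $\beta\to0$. ∎

### A.6 Proof of Lemma 3

Let $\theta=1/(1+z)$ and $p'=1-(1-p)^\theta$. Every family $\mathcal D$ closed under edge deletion satisfies
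$$\mu_{p'}(\mathcal D)\ge\mu_p(\mathcal D)^\theta.\tag{6}$$
This is classical (Grimmett 1999, Chapter 2), and follows by induction on the number of pairs. Let $a\ge b$ be the $\mu_p$-measures of the sections in which one pair is absent and present, and put $x=1-p$. The induction hypothesis and the concavity of $t^\theta$ give
$$\mu_{p'}(\mathcal D)\ge(xa)^\theta+b^\theta-(xb)^\theta\ge(xa+(1-x)b)^\theta.$$

The family $\mathcal D_s=\{g:\Phi(g\cup s)=s\}$ is closed under deletion, and $\mu_p(\Phi=s)=p^{|s|}\mu_p(\mathcal D_s)$. Write $S=\Phi(X)$ and $k=\mathbb E|S|$. Entropy is at most cross-entropy with respect to the law of $\Phi$ under $\mu_{p'}$. So (6) gives
$$H(S)\le k\log\frac1{p'}+\theta\,\mathbb E\log\frac1{\mu_p(\mathcal D_S)}.$$
Data processing gives
$$k\log\frac1p+\mathbb E\log\frac1{\mu_p(\mathcal D_S)}\le H(S)+D(Q\|\mu_p).$$
Combining the two inequalities,
$$H(S)\le k\Big(\log\frac1p+\frac{\log(p/p')}{1-\theta}\Big)+\frac{D(Q\|\mu_p)}z.\tag{7}$$

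Put $u=-\log(1-p)$. The function $1/(\mathrm e^v-1)-1/v$ increases on $v>0$, since its derivative is $v^{-2}-(2\sinh(v/2))^{-2}$. Hence
$$\log\frac p{p'}=\int_\theta^1\frac{u\,dt}{\mathrm e^{tu}-1}\le(1-\theta)\Big(\frac u{\mathrm e^u-1}-1\Big)+\log\frac1\theta.$$
Substitute this into (7), using
$$\frac u{\mathrm e^u-1}=\frac{H_b(p)}p-\log\frac1p,\qquad\frac{\log(1/\theta)}{1-\theta}=\frac{(1+z)\log(1+z)}z\le1+\frac z2.\qquad∎$$

### A.7 Proof of Theorem 3

**Part a).** Given $S$, the graph $G$ lies in a set of $\mu_p$-measure $p^{|S|}$. So every explainer satisfies
$$I(G;S)+\Delta=\mathbb E\,D(P_{G|S}\|\mu_p)\ge\mathbb E|S|\log(1/p).\tag{8}$$

The objective $L_f$ is convex in the channel, and the empty explainer satisfies the size constraint strictly. By Lagrange duality, a constrained minimizer also minimizes $L_f+\beta\,\mathbb E|S|$ for some $\beta\ge0$. It is therefore a Gibbs explainer. When $h(G)=y$, it selects $s\subseteq G$ with probability proportional to
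$$\omega_y(s)=P_S(s)\,\mathrm e^{-\alpha\ell(y,s)-\beta|s|}.$$

Let $E=(E_s)$ be independent unit exponential variables, independent of $G$. Let $\Phi_{y,E}$ be the priority rule that orders sets by increasing $E_s/\omega_y(s)$, with zero-weight sets last. Then $S=\Phi_{h(G),E}(G)$ realizes the explainer, and
$$I(G;S)\le H(S|E)\le H_h+H(S|h(G),E).$$
Apply Lemma 3 given $(h(G),E)$. Since $\mathbb E\,D(P_{G|h(G)}\|\mu_p)=\Delta+H_h$,
$$I(G;S)\le H_h+k\Big(\frac{H_b(p)}p+\frac z2\Big)+\frac{\Delta+H_h}z.$$
Take the infimum over $z>0$.

**Part b).** Let $V=\mathbb E\min_{s\subseteq G}\{|s|\log(1/p)+\alpha\ell(h(G),s)\}$. By (8), every explainer has $L_f\ge V-\Delta$.

The size-penalized explainer is a priority rule for each value of $h(G)$, so the upper bound in part a) applies to it. Using $H_b(p)/p\le\log(1/p)+1$, its objective is at most $V+k+\sqrt{2k(\Delta+H_h)}+H_h$.

**Part c).** Fix $\zeta\in(0,1)$ and put $j=\lfloor\zeta pN\rfloor$. Take $G\sim\mu_p$, $Y=\mathbb 1(|G|\ge j)$, $\alpha=1$ and $\gamma=\infty$. Let $f(s)$ give probability $1-\mathrm e^{-N^2}$ to the label $\mathbb 1(|s|\ge j)$.

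Replace the output of an optimal explainer by a uniform $j$-subset of it when possible, and by $\emptyset$ otherwise. This preserves $f(S)$ and does not increase $I(G;S)$. Thus some optimizer has $|S|\in\{0,j\}$.

For $i\ge j$, let $r(i)=\log\big(\binom Nj/\binom ij\big)\in[0,N]$, and put $r(i)=0$ otherwise. Given $|G|=i\geq j$, a fixed $j$-set is present with probability $\mathrm e^{-r(i)}$. Arguing as in (8), conditionally on $|G|$,
$$I(G;S)\ge\mathbb E\big[\mathbb 1(|S|=j)\,r(|G|)\big].$$
Comparison with the explainer that returns a uniform $j$-subset of $G$ when $Y=1$, and $\emptyset$ otherwise, gives
$$I(G;S)\le L_f\le\mathbb E\,r(|G|)+O(1)=O(N).$$

A wrong label costs $N^2$, and $P(Y=1)\to1$. Hence $P(|S|=j)\to1$. By the law of large numbers and Stirling's formula,
$$\frac{I(G;S)}k\longrightarrow\frac{H_b(\zeta p)-pH_b(\zeta)}{\zeta p}\qquad(n\to\infty).$$
This limit tends to $\log(1/p)$ as $\zeta\to0$, and to $H_b(p)/p$ as $\zeta\to1$. The remaining terms in part a) are $o(k)$, since $\Delta=0$, $H_h\le\log2$ and $k\to\infty$. ∎
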